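# On link deletion and point deletion, one clause short of bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Gupta and Li showed that bisimilarity for link deletion and for point deletion can be decided in polynomial space on finite models. Besides agreement on atoms, each bisimulation has two clauses for steps along links and two for deletions. For point deletion, we show that omitting any one of these four clauses gives a PSPACE-complete problem. For link deletion, omitting a step clause gives a PSPACE-complete problem, and omitting a deletion clause gives an NP-hard one. With exactly one clause of each kind, the problem is PSPACE-complete for both operators. These results hold for ordinary finite relational models, with unrestricted deletions and with proposition letters as part of the input. The complexity with all four clauses remains open.

## 1 Introduction

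Many games on graphs let one player alter the graph while the other moves a token through it. In van Benthem's sabotage game [1] the obstructing player removes links, and in related games he removes points. Each operation has its own modal logic: sabotage modal logic [2] for links, and the modal logic of stepwise removal [3] for points. Model checking is PSPACE-complete for both [3, 4].

Each operation also comes with a notion of bisimulation. Ghosh, Gupta and Li [5] gave polynomial space algorithms for deciding these bisimilarities on finite models, and later extended the bound to other model-changing logics [6]. In [5] they left the lower bound open and outlined a possible improvement to NP.

Their algorithms test four back-and-forth clauses in turn, and the space bound holds for any selection of these clauses. We ask for which selections it can be improved, considering the operators that delete an arbitrary link or an arbitrary point. Up to exchanging the two models, four proper selections involve both steps and deletions. For point deletion all four are PSPACE-complete. For link deletion three are PSPACE-complete and the fourth is NP-hard. One of the complete problems is the comparison that lets a traveller copy her strategy from one game graph to another. We know of no earlier lower bounds for these relations.

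The known hardness proofs [3, 4] do not apply directly. In a sabotage game the turn order rations the deletions, and in model checking the formula does. In a comparison nothing does, so the challenger may dismantle the gadgets of a reduction in any order he likes. Our reductions make such deviations useless to him. This is in the spirit of Defender's forcing [7], and of hardness proofs for online problems in which the adversary chooses the order of presentation [8, 9].

We do not settle bisimilarity itself. Simulation is often harder than bisimulation [10], so our results do not show that the full problem is hard. They do show that, unless NP = PSPACE, an NP bound for point deletion must exploit all four clauses together.

Section 2 defines the comparisons and states the main theorem. Section 3 develops two tools for encoding quantified formulas. Section 4 proves the lower bounds, and Section 5 discusses the remaining cases.

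## 2 On link deletion and point deletion comparisons

### 2.1 The four clauses

A *pointed model* is a finite relational model $(W,R,V)$ with a current point. A *step* moves the current point along a link. We work in two modes.

- In *link mode*, the *items* of a model are its links, and a *deletion* removes one of them.
- In *point mode*, the items are its points, and a deletion removes a point other than the current one, together with its incident links.

We write $|M|$ for the number of items of $M$. For a relation $Z$ between pointed models, consider the following conditions on each pair $(M,N)\in Z$.

- **Atom:** the current points satisfy the same letters.
- **Zig$_\lozenge$:** each step in $M$ can be matched by a step in $N$, giving a pair in $Z$.
- **Zag$_\lozenge$:** each step in $N$ can be matched by a step in $M$, giving a pair in $Z$.
- **Zig$_\blacklozenge$:** each deletion in $M$ can be matched by a deletion in $N$, giving a pair in $Z$.
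- **Zag$_\blacklozenge$:** each deletion in $N$ can be matched by a deletion in $M$, giving a pair in $Z$.

All five together define the sabotage bisimulation of [2, 5] in link mode, and the point sabotage bisimulation of [5] in point mode. For a set $X$ of the last four clauses, write $M\preceq_X N$ if $(M,N)$ belongs to some relation satisfying Atom and $X$.

We use the usual game. In each round Spoiler makes a step or a deletion that a clause of $X$ allows him, and Duplicator makes an action of the same kind in the other model. She loses if she cannot act or if Atom fails. Then $M\preceq_X N$ holds exactly when she can always avoid losing.

### 2.2 The comparison problems

If $X$ has no deletion clause, $\preceq_X$ is at most an ordinary simulation or bisimulation test. If $X$ has no step clause, it only compares atoms and numbers of items. Both cases are in P. Exchanging the models exchanges Zig and Zag, so the following theorem covers all other proper subsets.

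**Theorem 1.** *On finite pointed models, with proposition letters as part of the input, deciding $M\preceq_X N$ has the following complexity.*

| Clauses | Link mode | Point mode |
|---|---|---|
| $X_1=\{\mathrm{Zig}_\lozenge,\mathrm{Zig}_\blacklozenge\}$ | PSPACE-complete | PSPACE-complete |
| $X_2=\{\mathrm{Zig}_\lozenge,\mathrm{Zag}_\blacklozenge\}$ | PSPACE-complete | PSPACE-complete |
| $X_3=\{\mathrm{Zig}_\lozenge,\mathrm{Zig}_\blacklozenge,\mathrm{Zag}_\blacklozenge\}$ | PSPACE-complete | PSPACE-complete |
| $X_4=\{\mathrm{Zig}_\lozenge,\mathrm{Zag}_\lozenge,\mathrm{Zig}_\blacklozenge\}$ | NP-hard, in PSPACE | PSPACE-complete |

The lower bounds are Theorems 6–9. The upper bound follows the idea of [5].

**Proposition 2.** *For every $X$, and in both modes, $\preceq_X$ is in PSPACE.*

*Proof.* If Spoiler can win, he can do so without repeating a position. There are at most $|M|$ deletion rounds. Between two of them, the number of positions is at most the product of the numbers of points. So he wins within polynomially many rounds, and alternating polynomial time equals PSPACE [11]. ∎

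In our constructions every point satisfies exactly one letter, called its *colour*. Each model is pointed at a *root*, and all roots have the same colour. A *spare* item is an isolated point in point mode, and a link between two otherwise isolated points in link mode.

## 3 Expressing quantified formulas

### 3.1 The site game

Spoiler may delete in any order, so we start from a game in which he chooses the order.

There are *sites* $1,\dots,n$, all initially *open*. In each round Spoiler picks an open site and a bit $a$, and Duplicator answers with $b\in\{0,1,*\}$. The site then has the *state* $(a,b)$ permanently.

A *pattern* $\pi$ assigns a state or the word "open" to each of at most three sites, and assigns at least one state. A position *matches* $\pi$ if these sites are as $\pi$ says. An instance consists of $n$ and a list of patterns. Spoiler wins if a listed pattern is matched after some round, and otherwise Duplicator wins.

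**Lemma 3.** *Deciding whether Duplicator wins the site game is PSPACE-hard.*

*Proof.* Truth of $\forall p_1\exists q_1\cdots\forall p_n\exists q_n\,\varphi$, with $\varphi$ in 3-CNF, is PSPACE-hard [12]. Call a state $(a,b)$ *plain* if $b\ne *$, and *starred* otherwise. A plain state $(a,b)$ at site $j$ stands for $p_j=a$ and $q_j=b$. We list two kinds of pattern.

1. For each clause of $\varphi$, all assignments of plain states to the sites of its variables that falsify it.
2. For each $j$, all patterns in which $j$ is starred, $j-1$ is plain and $j+1$ is open. The condition on $j-1$ is dropped if $j=1$, and the condition on $j+1$ is dropped if $j=n$.

If the formula is false, Spoiler fills the sites in increasing order, following a falsifying strategy. The first star would match a pattern of the second kind. If there is no star, a pattern of the first kind is eventually matched.

If the formula is true, Duplicator answers plainly at $j$ exactly when $j-1$ is plain (or $j=1$) and $j+1$ is open (or $j=n$). The plain sites then always form an initial segment, filled in increasing order. She follows a satisfying strategy on that segment, so no pattern of the first kind is matched.

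Suppose a pattern of the second kind is matched at $j$. Site $j+1$, if it exists, was open when $j$ was filled. So the star arose because $j>1$ and $j-1$ was not plain at that time. Since $j-1$ is now plain, it was then open. But then $j-1$ was filled after $j$ and received a star, a contradiction. ∎

We encode Spoiler's choice of $a$ at site $j$ by an object $x_j^a$, and Duplicator's answer $b$ by an object $y_j^{a,b}$.

### 3.2 Rows and cells

Let $A$ and $B$ be disjoint finite sets of *cells*. Suppose we are given a list of *constraints* $\kappa=(A_\kappa,B_\kappa)$, with $A_\kappa\subseteq A$ and $\emptyset\ne B_\kappa\subseteq B$. Cells and constraints also serve as colours, and there is a further colour *goal*. We build two models $S$ and $T$.

In $S$, each $c\in A$ is a directed path with at least two points. Its last point has colour goal, and its other points have colour $c$. In $T$, each $c\in B$ is a directed cycle of colour $c$, with one point chosen as its *entry*. The lengths will be fixed later. A cell is *dead* once one of its items has been deleted, and *alive* until then.

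For each $\kappa$, the root of $S$ has a successor of colour $\kappa$, called a *row*. This row is linked to the first point of every cell in $A_\kappa$. For each $c\in B_\kappa$, it is also linked to a new point of colour $c$ carrying a loop.

For each $\kappa$ and each $c\in A_\kappa\cup B_\kappa$, the root of $T$ has a successor of colour $\kappa$, the row $T_{\kappa,c}$. It has exactly one successor of each colour $d\in A_\kappa\cup B_\kappa$.

- If $d\ne c$, this is a new point with a loop. When $d\in A_\kappa$, it is also linked to a new goal point.
- If $d=c\in A_\kappa$, it is a new point with a loop and no goal.
- If $d=c\in B_\kappa$, it is the entry of the cycle $c$.

A row is *untouched* if none of the items added with it has been deleted. In link mode these include its link from the root. An *escape* for $\kappa$ is a dead cell of $A_\kappa$ or a live cell of $B_\kappa$. The constraint is *violated* if it has no escape.

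**Lemma 4.** *Suppose that some deletions have been made and that the current points are still the roots.*

*(a) If $\kappa$ is violated and its row in $S$ is untouched, Spoiler wins using only steps in $S$.*

*(b) If $c$ is an escape for $\kappa$ and $T_{\kappa,c}$ is untouched, then $T_{\kappa,c}$ simulates the row of $\kappa$ in $S$, in the ordinary sense.*

*Proof.* (a) Spoiler steps to the row, and Duplicator must answer with some $T_{\kappa,c}$. If $c\in A_\kappa$, he walks along the live cell $c$ to its goal, and she has no goal to step to. If $c\in B_\kappa$, he steps to the loop of colour $c$ and keeps going round it. Her cycle is broken, so she eventually cannot follow.

(b) A path of colour $d\ne c$ is followed on the loop of colour $d$ and then to its goal. If $c\in A_\kappa$, the goal of $c$ is unreachable in $S$, so the loop alone suffices. A loop of $S$ is followed on a loop of $T$ or on the live cycle $c$. ∎

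## 4 A complexity study

Throughout Sections 4.1–4.3 we fix an instance of the site game. All constructions take polynomial time.

### 4.1 Omitting a step clause

We treat $X_2$ and $X_3$ together, in either mode. Let $A$ consist of the cells $y_j^{a,b}$, each a path with two items. Let $B$ consist of the cells $x_j^a$, each a single point with a loop. The constraints are as follows.

- For each $(j,a)$, take $A_\kappa=\{y_j^{a,0},y_j^{a,1},y_j^{a,*}\}$ and $B_\kappa=\{x_j^a\}$.
- For each pattern $\pi$, let $B_\pi$ contain $x_j^a$ whenever $\pi(j)=(a,b)$. Let $A_\pi$ contain all $y$-cells of the sites mentioned by $\pi$, except the cells $y_j^{a,b}$ with $\pi(j)=(a,b)$.

We modify the models of Section 3.2 in three ways. Copies of a row share their cells, and nothing else apart from the root.

1. The model $S$ gets two copies of each row. It also gets two further path cells $m_1,m_2$, the *masters*, with $L$ items each. Every row of $S$ is linked to the first point of both. The masters do not belong to $A$, so they are never escapes.
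2. Each row of $T$ gets, for $i=1,2$, a new looped successor of colour $m_i$, linked to a new goal. The model $T$ gets three copies of each resulting row.
3. Let $F$ be $S$ with each master replaced by a single looped point of its colour, with no goal. The model $T$ gets three copies of $F$, sharing only the root with each other and with the rest of $T$.

Call the resulting right-hand model $T_0$. It does not depend on $L$. Put $L=|T_0|+1$, and obtain $T$ by adding spare items to $T_0$ until $|T|=|S|$.

Suppose the game has reached a position $(S',T')$. A *folding* is a colour-preserving homomorphism from the reachable part of $S'$ to $T'$ that sends current point to current point. It must be injective, except that the reachable non-goal points of a path cell may all be sent to one point.

**Lemma 5.** *If $|S'|=|T'|$ and there is a folding, then $S'\preceq_{X_3}T'$.*

*Proof.* Duplicator maintains a folding by restricting it to the part that remains reachable. She answers steps by applying it.

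If Spoiler deletes in $S'$, the image of the remaining reachable part has fewer than $|T'|$ items. She deletes an item outside this image. In point mode this is not the current point, which lies in the image.

If Spoiler deletes an item of $T'$ outside the image, she deletes anything, which is possible because the sizes agree. If his item is in the image, its preimage is either a single item or a run of consecutive items on a path cell. Such a run can be entered only at its beginning. She deletes the first item of the preimage, and the rest becomes unreachable. In point mode the preimage does not contain the current point, since Spoiler did not delete the current point of $T'$. ∎

**Theorem 6.** *In both modes, $\preceq_{X_2}$ and $\preceq_{X_3}$ are PSPACE-hard.*

*Proof.* Since $X_2\subseteq X_3$, it suffices to prove the following two implications.

*If Spoiler wins the site game, then $S\not\preceq_{X_2}T$.* He can win from any position at the roots in which some constraint is violated, one of its two rows is untouched, and a master is alive. He steps to that row. If Duplicator answers inside a copy of $F$, he walks along the live master to its goal. Otherwise the proof of Lemma 4(a) applies.

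To play $a$ at site $j$, he kills $x_j^a$. Suppose that all her earlier answers have killed the $y$-cell encoding her answer in the site game. If her next deletion does not kill some $y_j^{a,b}$, the constraint for $(j,a)$ is violated. That one deletion cannot damage both rows of the constraint or both masters, so he wins.

She is therefore forced to play the site game. When a pattern $\pi$ is matched, the constraint $\pi$ is violated, while all rows and masters are intact. Again he wins.

*If Duplicator wins the site game, then $S\preceq_{X_3}T$.* The two sizes stay equal throughout. While the current points are the roots and some master is alive, she uses three rules.

1. If Spoiler deletes in $S$, she deletes a spare item. There is one, because a live master forces the common size to be at least $L>|T_0|$.
2. If he kills $x_j^a$, she kills $y_j^{a,b}$. Here $b$ is her answer in the site game if $j$ is still open there, and $b=*$ otherwise. If that cell is already dead, she deletes anything.
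3. If he deletes any other item of $T$, she kills a live master.

Rule 3 is used at most twice. So one of the three copies of each row, and one of the three copies of $F$, remains untouched. If both masters die, their goals are unreachable. The remaining model then folds into an untouched copy of $F$, and Lemma 5 applies.

Otherwise Spoiler eventually steps to a row of some colour $\kappa$. We claim that $\kappa$ is not violated. For the constraints $(j,a)$ this follows from rule 2. Suppose a constraint $\pi$ is violated.

- If $\pi(j)=(a,b)$, then $x_j^a$ is dead and all cells of site $j$ in $A_\pi$ are alive. By rule 2, her answer to $x_j^a$ was $b$, and $x_j^{1-a}$ is alive. So site $j$ has state $(a,b)$.
- If $\pi(j)$ is "open", then all $y$-cells of site $j$ are alive, so $j$ is open.

Thus $\pi$ is matched, contrary to her strategy.

Let $c$ be an escape for $\kappa$. She steps to an untouched copy of $T_{\kappa,c}$. Send each reachable non-goal point to the point of its colour there, and each reachable goal to the corresponding goal. This is a folding, so Lemma 5 applies. ∎

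### 4.2 Simulation

For $X_1$ the two families of cells exchange roles. Let $A$ consist of the cells $x_j^a$ and $B$ of the cells $y_j^{a,b}$, all with $H$ items. There are three kinds of constraint.

1. For each $(j,a,b)$, take $A_\kappa=\{x_j^a\}$ and $B_\kappa=\{y_j^{a,b}\}$.
2. For each $(j,a)$ and $b\ne b'$, take $A_\kappa=\emptyset$ and $B_\kappa=\{y_j^{a,b},y_j^{a,b'}\}$.
3. For each pattern $\pi$, put $x_j^{1-a}$ in $A_\pi$ and $y_j^{a,b}$ in $B_\pi$ whenever $\pi(j)=(a,b)$. Put both $x_j^0$ and $x_j^1$ in $A_\pi$ whenever $\pi(j)$ is "open".

Use the unmodified models of Section 3.2. Call an item *light* if it belongs to no cell. The numbers of light items do not depend on $H$. Add to $T$ one spare item for each light item of $S$. Then choose $H$ larger than the number of light items of $T$, including the spare ones.

**Theorem 7.** *In both modes, $\preceq_{X_1}$ is PSPACE-hard.*

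*Proof.* Suppose Spoiler wins the site game. To play $a$ at site $j$, he deletes all $H$ items of $x_j^a$. After $t$ such turns Duplicator has deleted $tH$ items. Fewer than $H$ of these are light, so at least $t$ cycles are dead.

If a constraint of the first two kinds is violated, he wins by Lemma 4(a). Otherwise each dead cycle corresponds to a dead $x_j^a$, and no two correspond to the same one. Hence exactly one cycle $y_j^{a,b}$ is dead for each of his $t$ choices. The newest one defines her answer in the site game. When a pattern is matched, its constraint is violated and Lemma 4(a) applies.

Now suppose Duplicator wins the site game. She answers light deletions by spare items, and deletions in $x_j^a$ by deletions in $y_j^{a,b}$. The value $b$ is fixed at the first deletion in $x_j^a$. It is her answer in the site game if $j$ is open there, and $*$ otherwise.

Constraints of the first two kinds are then never violated. Suppose a constraint $\pi$ is violated. When $\pi(j)=(a,b)$, the cell $y_j^{a,b}$ is dead and $x_j^{1-a}$ is alive, so site $j$ has state $(a,b)$. When $\pi(j)$ is "open", both $x$-cells are alive, so $j$ is open. This would match $\pi$, which is impossible.

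When Spoiler steps to a row $\kappa$, she therefore steps to $T_{\kappa,c}$ for an escape $c$. This row is untouched, and she follows the simulation of Lemma 4(b). Further deletions in $S$ do not harm that simulation, provided she answers with items unreachable from $T_{\kappa,c}$.

She has enough such items. The spare ones cover all light deletions. At least $4n$ cycles are alive, and $T_{\kappa,c}$ uses at most one of them. The others supply at least $(4n-1)H$ items, whereas the cells of $S$ have only $2nH$. ∎

### 4.3 Omitting a deletion clause: points

Spoiler may now step in either model, so the two models must stay bisimilar in the ordinary sense.

We first define a model $K$. It has *leaves* $y_j^{a,b}$ and one more leaf $\ell$. All leaves have the same colour and no successors. The successors of the root are again called rows, and each row is specified by a colour and a set of leaves, its successors.

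- For each $(j,a,b)$, there is a row of colour $(j,a)$ with successor set $\{y_j^{a,b}\}$.
- For each pattern $\pi$, there are rows of colour $\pi$ with the following successor sets: $\{\ell\}$; $\{y\}$, for every leaf $y$ of a site that $\pi$ declares open; and $\{y,y'\}$, for every two distinct leaves of a common site.

Let $p$ be the number of patterns. Obtain $M$ from $K$ by replacing every row, and the leaf $\ell$, by $p+2$ copies. Copies are linked whenever their originals are.

Obtain $N$ from $K$ by adding $|M|$ spare points and, for each $\pi$, an *extra row* $e_\pi$. This row has colour $\pi$, and its successors are the leaves $y_j^{a,b}$ with $\pi(j)=(a,b)$. Call a row *empty* if it has no successors left.

**Theorem 8.** *In point mode, $\preceq_{X_4}$ is PSPACE-hard, even on models whose directed paths have at most two links.*

*Proof.* Spoiler wins from the roots whenever just one model has an empty row of some colour. He steps to that row, and then steps out of the non-empty row with which Duplicator answers.

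Suppose he wins the site game. To play $a$ at site $j$, he deletes $y_j^{a,0}$ in $M$. This creates an empty row of colour $(j,a)$, so she must delete some $y_j^{a,b}$ in $N$. He takes $b$ as her answer.

When $\pi$ is matched, $e_\pi$ is empty. No row of colour $\pi$ in $M$ is empty, since $\ell$ is intact, the open sites are intact, and no site has lost two leaves. So he wins.

Now suppose Duplicator wins the site game. Any permutation of the $y$-leaves that preserves $j$ and $a$ extends to an automorphism of $K$. She keeps such an automorphism $\gamma$, initially the identity, with the following invariant:

> A point $z$ of $K$ survives in $M$, in at least one copy, if and only if $\gamma(z)$ survives in $N$.

While the current points are the roots, she answers deletions as follows.

- Spoiler deletes a leaf $y=y_j^{a,b'}$. If some extra row remains and $y$ is the first leaf deleted at site $j$, she finds her answer $b$ to $(j,a)$. She then redefines $\gamma$ at that site so that $\gamma(y)=y_j^{a,b}$. In every case she deletes $\gamma(y)$.
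- Spoiler deletes a copy of $z$, where $z$ is a row or $\ell$. If it is the last copy, she deletes $\gamma(z)$. Otherwise she deletes an extra row if one remains, and a spare point if not.

While an extra row remains, at most $p-1$ copies have been deleted from $M$. So every row, and $\ell$, still has at least three copies, and no row of $K$ has been deleted from $N$. Redefining $\gamma$ therefore preserves the invariant.

Call a row $u$ of $M$ and a row $v$ of $N$ a *good pair* if they have the same colour, $u$ has at least as many successors as $v$, and both or neither are empty. Duplicator can answer every step from the roots with a good pair.

- A copy of a row $z$ forms a good pair with $\gamma(z)$.
- A non-empty $e_\pi$ has at most three successors. It forms a good pair with a copy of the row of colour $\pi$ above $\ell$.
- Suppose $e_\pi$ is empty. Her site game position does not match $\pi$. Hence either some site has lost two leaves, or a site that $\pi$ declares open has lost one. In both cases $M$ has an empty row of colour $\pi$.

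Finally, she wins from a good pair $(u,v)$. If Spoiler deletes a successor of $u$ when $u$ and $v$ have equally many, she deletes a successor of $v$. Otherwise she deletes a spare point. The pair stays good, so any step can be matched. After that step both current points are leaves, and she answers with spare points only. There are $|M|$ of these, so she never runs out. ∎

### 4.4 Omitting a deletion clause: links

**Theorem 9.** *In link mode, $\preceq_{X_4}$ is NP-hard, even on acyclic models.*

*Proof.* Let $\varphi$ be a 3-CNF formula with three distinct variables in each clause. For each variable $i$ occurring in $\varphi$, take points $v_i^0,v_i^1$ of colour $i$. Link each of them to its own dead end of colour goal.

For each clause $C$ and each assignment $\sigma$ to its variables, the root has a successor $r_{C,\sigma}$ of colour $C$. This row is linked to the three points $v_i^{\sigma(i)}$. It is also linked to one or two *tags* of its own, which are dead ends of a further colour.

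In $M$, the row has one tag if $\sigma$ is all zero, and two otherwise. In $N$, it has two tags if $\sigma$ falsifies $C$, and one otherwise. Add $|M|$ spare links to $N$.

Suppose $\tau$ satisfies $\varphi$. Adding $\tau$ modulo 2 to all assignments and superscripts gives an isomorphism between the two models without their tags and spare links. Every row of $M$ has at least as many tags as its image.

Duplicator follows this isomorphism on everything other than tags. If Spoiler deletes a tag link at a row having exactly as many as its image, she deletes a tag link at the image. Otherwise she answers with a spare link. Corresponding rows lose their last tags in the same round, so she can also match steps to tags. She wins.

Suppose $\varphi$ is unsatisfiable. For each $i$ in turn, Spoiler deletes the link leaving $v_i^0$. This creates a reachable dead end of colour $i$, so Duplicator must delete the link leaving one of $v_i^0,v_i^1$. Her choices define an assignment $\tau$, which falsifies some clause $C$.

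He steps in $M$ to the all-zero row of $C$, whose successors are now all dead ends. She must answer with $r_{C,\tau}$, the only row of that colour in $N$ with the same property. He deletes the single tag link of his row. After her answer, $r_{C,\tau}$ still has a tag. He steps to it and wins. ∎

This completes the proof of Theorem 1.

## 5 Further remarks

### 5.1 Where link deletion and point deletion differ

The proof of Theorem 8 hides many copies of a row behind one. With link deletion, Spoiler can count such copies even though he deletes in only one model.

**Proposition 10.** *In link mode, suppose $M\preceq_{X_4}N$, and the current points $w$ and $v$ have no loops. Then $w$ and $v$ have equally many successors that are not dead ends.*

*Proof.* Let the two numbers be $k$ and $k'$. If Spoiler deletes the links from $w$ to its $k$ such successors, $v$ must also be left with none. Each answer disposes of at most one, so $k'\le k$.

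Alternatively, he first deletes all links from $w$ to dead ends, after which $v$ has no dead-end successor either. Then, for each remaining successor $u$ of $w$, he deletes all links leaving $u$, followed by the link $(w,u)$. A dead-end successor of $w$ thus appears and disappears $k$ times. The same must happen at $v$, and each occurrence uses up one of its $k'$ successors. So $k\le k'$. ∎

We leave open whether the link case of $X_4$ is PSPACE-complete.

### 5.2 On the complexity with all four clauses

With all four clauses, the problem meets a reconstruction question. The *deck* of a finite ordered set is the multiset of isomorphism types of its one-point-deleted subsets. It is conjectured that the deck determines every ordered set with at least four points. See [13] for background and [14] for recent progress.

For an ordered set $P$, let $\widehat P$ be the following model, with no letters. Add a new greatest element as the current point, and link each point to all points strictly below it.

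**Proposition 11.** *If $P$ and $Q$ have the same deck and neither has a greatest element, then $\widehat P$ and $\widehat Q$ are point sabotage bisimilar.*

*Proof.* If Spoiler begins with a deletion, Duplicator can make the models isomorphic. If he begins with a step, she needs a point whose principal ideal is isomorphic to that of his point. She then follows the isomorphism inside the ideals, and answers deletions outside them by deletions outside them.

Such a point exists by a standard counting argument. For an ordered set $C$ with a greatest element, let $s(C,P)$ count the subsets of $P$ isomorphic to $C$. Let $i(D,P)$ count the principal ideals isomorphic to $D$. Classifying subsets by their greatest element gives

$$s(C,P)=\sum_D t(C,D)\,i(D,P),$$

where $t(C,D)$ counts the copies of $C$ in $D$ that contain the greatest element of $D$.

For $|C|<|P|$, Kelly's identity [15]

$$(|P|-|C|)\,s(C,P)=\sum_{x\in P}s(C,P-x)$$

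shows that $s(C,P)=s(C,Q)$. For larger $C$ both numbers are zero. Moreover $t(C,C)=1$, and $t(C,D)=0$ for every other $D$ with $|D|\le|C|$. Downward induction on $|C|$ gives $i(C,P)=i(C,Q)$. ∎

An obvious way to put the full problem in NP would be to show that it amounts to an isomorphism test. Showing that bisimilarity implies isomorphism just for the models $\widehat P$ would already prove that the deck distinguishes all ordered sets without a greatest element.

### 5.3 Back to games on graphs

Ghosh, Gupta and Li [5] suggest using bisimulations to copy strategies between game graphs. A traveller who has a winning strategy on $M$ and wants one on $N$ needs only $X_2$. She transfers her opponent's deletions from $N$ to $M$ by Zag$_\blacklozenge$, and transfers her own steps from $M$ to $N$ by Zig$_\lozenge$. By Theorem 6 and Proposition 2, deciding this condition is PSPACE-complete for both operators, whatever the complexity of bisimilarity turns out to be.
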